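# Convergence in Stronger Norms by a Backtracking Monotone Hybrid Algorithm for Equilibrium Problems, Hemirelatively Nonexpansive Mappings, and Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the monotone hybrid algorithm for common solutions of a monotone equilibrium problem, a closed hemirelatively nonexpansive fixed point problem, and a maximal monotone inclusion in a uniformly convex and uniformly smooth Banach space $E$. Given any countable list of closed convex sets, the iterates converge strongly to a solution, if there is one, and eventually lie in each listed set containing their limit. In $L^p$ of a bounded domain, one such algorithm converges locally uniformly wherever its limit is continuous, and with all derivatives wherever its limit is smooth.

For separable $E$ we prove converse theorems, valid for all randomized methods that access the problem through resolvents. They characterize the embedded Banach spaces in whose norm convergence is attainable, and the embedded Fréchet spaces in which a solution can be found whenever they contain one. They also show that one convergent method can adapt to a family of stronger lower semicontinuous norms, on the closures of a common subspace of countable dimension, exactly when the family is countable up to equivalence on that subspace.

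## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $E$. Given a bifunction $f:C\times C\to\mathbb R$, a mapping $T:C\to C$, and a maximal monotone operator $A\subset E\times E^*$, we seek a point of

$$\Gamma=F(T)\cap \mathrm{EP}(f)\cap A^{-1}0,\qquad \mathrm{EP}(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}. \tag{1.1}$$

Hybrid projection methods were devised to improve the mode of convergence from weak to strong. In 2008, Su et al. [2] and Takahashi et al. [3] studied versions in which the projection sets decrease. Cheng and Tian then obtained the following result, whose notation is explained in Section 2.

**Theorem 1.1** (see Cheng and Tian [1]). *Suppose that $E$ is uniformly convex and uniformly smooth, $f$ satisfies (A1)–(A4), $T$ is closed and hemirelatively nonexpansive, and $F(T)\cap\mathrm{EP}(f)\neq\emptyset$. Take $\alpha_n,\beta_n\in[0,1]$ with $\liminf(1-\alpha_n)\beta_n(1-\beta_n)>0$, and $\inf r_n>0$. Starting from $x_0\in C$ and $C_{-1}=Q_{-1}=C$, put*

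$$\begin{gathered}
z_n=J^{-1}(\beta_nJx_n+(1-\beta_n)JTx_n),\qquad y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JTz_n),\\
C_n=\{z\in C_{n-1}\cap Q_{n-1}:\phi(z,T_{r_n}y_n)\le\phi(z,x_n)\},\\
Q_n=\{z\in C_{n-1}\cap Q_{n-1}:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\qquad x_{n+1}=\Pi_{C_n\cap Q_n}x_0 .
\end{gathered}\tag{1.2}$$

*Provided that each $z_n$ lies in $C$, the sequence $\{x_n\}$ tends in norm to $\Pi_{F(T)\cap\mathrm{EP}(f)}x_0$.*

Later work has treated Bregman distances in reflexive spaces [4], fixed-point closed mappings [5], and countable systems of problems [6]. In these results the conclusion is still convergence in the norm of $E$.

That norm is dictated by the operators, and solutions are often much more regular than it suggests. A monotone problem in $L^2$ may have a smooth solution, yet convergence in $L^2$ does not control the values, gradients, or zero sets of the iterates. If a smaller reflexive space is known to contain a solution, one can project in that space instead. This device does not cover the uniform norm, local regularity, or regularity unknown in advance.

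In this paper we determine how far the norm of convergence can be improved. We replace $Q_n$ by a set chosen through backtracking, and prove that the iterates eventually inherit each property of their limit from a prescribed countable list of closed convex properties (Theorem 3.1). The operators need not preserve these properties. Regularity theorems for solutions thereby yield convergence theorems for one fixed algorithm (Corollaries 3.2 and 3.3).

For separable $E$ we prove matching converses for all randomized resolvent methods. Let $X$ be a Banach space continuously embedded in $E$, and let $\overline{B}_X$ be the closure in $E$ of its unit ball.

1. Convergence in $X$, whenever the solution is unique and lies in $X$, is attainable if and only if $X$ is separable and $X\cap\overline B_X$ is bounded in $X$ (Theorem 4.3).
2. Stronger lower semicontinuous norms, on the closures of a common subspace of countable dimension, can be handled by one convergent method if and only if they are countably many up to equivalence on that subspace (Theorem 4.4).
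3. A solution in $X$ can be found whenever one exists if and only if $\overline B_X\subset X$ (Theorem 4.5). Thus in $L^2(0,1)$ one can always find a Lipschitz solution when there is one, but no method always finds a continuous solution when there is one.

Our limit can be made arbitrarily close to $\Pi_\Gamma x_0$. Theorem 4.7 shows that it cannot always equal $\Pi_\Gamma x_0$. We obtain no rates, and we assume that the convex subproblems, including tests for emptiness, are solved exactly.

Several ideas come from elsewhere. The selection rule adapts the proof of the low basis theorem of Jockusch and Soare [7], in the uniform form of Brattka et al. [8], to closed convex sets. Neumann [9] studied fixed point problems from that computability viewpoint. The condition in the first converse is the criterion of Vinokurov et al. [10] for regularizability of a linear inverse problem. The condition in the third says that the inclusion is, after renorming, a semi-embedding [11]. Our necessity proofs combine a resisting oracle, as in Nemirovsky and Yudin [12], with a version of the locking argument of Blum and Blum [13].

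## 2. Preliminaries

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space with closed unit ball $B_E$. A bar denotes closure in $E$. The space $E$ is reflexive, and $x_n\rightharpoonup x$ together with $\limsup\|x_n\|\le\|x\|$ implies $x_n\to x$. The normalized duality mapping $J:E\to E^*$ is bijective, strictly monotone, and norm-to-norm continuous. Put

$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2 .$$

The function $\phi(\cdot,x)$ is nonnegative and strictly convex, has bounded sublevel sets, and has derivative $2(Jy-Jx)$ at $y$. Its minimizer on a nonempty closed convex set $D$ is denoted by $\Pi_Dx$. Direct computation gives

$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle . \tag{2.1}$$

A mapping $T:C\to C$ with fixed point set $F(T)$ is *hemirelatively nonexpansive* if $\phi(z,Tx)\le\phi(z,x)$ for $z\in F(T)$ and $x\in C$. It is *closed* if its graph is norm closed. We impose the following conditions on $f$:

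- (A1) $f$ vanishes on the diagonal;
- (A2) $f(x,y)+f(y,x)\le0$ for $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for $x,y,z\in C$;
- (A4) each $f(x,\cdot)$ is convex and lower semicontinuous.

Lower semicontinuity is not listed in [1], but it is assumed in the results of [16] used there.

**Lemma 2.1** (see Alber [14]). *If $D$ is closed and convex, $y\in D$, and $x\in E$, then $\phi(y,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(y,x)$.*

**Lemma 2.2** (see Kamimura and Takahashi [15]). *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

**Lemma 2.3** (see Takahashi and Zembayashi [16]). *Under (A1)–(A4), for $r>0$ and $x\in E$ there is exactly one point $u=T_rx\in C$ with*

$$f(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0\qquad\forall y\in C .$$

*The set $\mathrm{EP}(f)$ is closed and convex, and $\phi(z,T_rx)\le\phi(z,x)$ for $z\in\mathrm{EP}(f)$.*

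**Lemma 2.4** (see Rockafellar [17]). *If $A$ is maximal monotone, $r>0$, and $x\in E$, there is exactly one point $v=J_rx$ with $(Jx-Jv)/r\in Av$.*

Monotonicity and (2.1) give $\phi(z,J_rx)\le\phi(z,x)$ for $z\in A^{-1}0$.

By a *problem* we mean a quadruple $(C,T,f,A)$ in which $C$ is closed and convex, $T$ is closed and hemirelatively nonexpansive, $f$ satisfies (A1)–(A4), $A$ is maximal monotone, and $\Gamma\ne\emptyset$. The set $F(T)$ is closed and convex [2], and hence so is $\Gamma$.

Norms and seminorms denoted by $N$ are defined on all of $E$ and may take the value $+\infty$. Lower semicontinuity refers to the norm of $E$. If $N$ is lower semicontinuous and $N\ge c\|\cdot\|$ for some $c>0$, then $\{N<\infty\}$ is complete under $N$. Indeed, an $N$-Cauchy sequence has a limit $x$ in $E$, and $N(x_k-x)\le\liminf_lN(x_k-x_l)$.

## 3. Strong convergence theorem

Fix $x_0\in C$, numbers $r_n$ with $\inf r_n>0$, and two lists of subsets of $E$:

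- bounded closed convex sets $R_1,R_2,\dots$;
- closed convex sets $D_1,D_2,\dots$, among which are all the sets $\{\phi(\cdot,x_0)\le q\}$ with $q$ rational.

A *state* is a pair $(m,\sigma)$, where $m\ge1$ is an integer and $\sigma$ is a finite word in the letters $0$ and $1$. Put

$$Q(m,\sigma)=R_m\cap\bigcap_{i:\,\sigma_i=1}D_i .$$

To *backtrack* is to change the state as follows. If $\sigma$ contains a $1$, delete all letters after the last $1$ and change that $1$ to $0$. Otherwise, increase $m$ by one and make $\sigma$ empty.

Start with $m=1$, the empty word, and $C_{-1}=C$. For $n\ge0$ perform these operations:

$$\begin{gathered}
u_n=T_{r_n}x_n,\qquad v_n=J_{r_n}x_n,\\
C_n=\bigl\{z\in C_{n-1}:\max\{\phi(z,Tx_n),\phi(z,u_n),\phi(z,v_n)\}\le\phi(z,x_n)\bigr\},\\
\text{append }1\text{ to }\sigma,\text{ then backtrack as long as }C_n\cap Q(m,\sigma)=\emptyset,\\
Q_n=Q(m,\sigma),\qquad x_{n+1}=\Pi_{C_n\cap Q_n}x_0 .
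\end{gathered}\tag{3.1}$$

**Theorem 3.1.** *Consider a problem for which some $R_m$ meets $\Gamma$, and let $m^*$ be the least such index. Then (3.1) is well defined, and its first $n$ iterations use fewer than $2n+m^*$ tests for emptiness. The sequence $\{x_n\}$ converges strongly to a point $\widehat x\in\Gamma\cap R_{m^*}$. Moreover, for each $i$ and all sufficiently large $n$,*

$$x_n\in D_i\iff\widehat x\in D_i . \tag{3.2}$$

*If $R_m=\{\phi(\cdot,x_0)\le m\varepsilon\}$ with $\varepsilon>0$, these conclusions hold for every problem, and $\phi(\widehat x,\Pi_\Gamma x_0)\le\varepsilon$.*

*Proof.* First, we show that the iteration is well defined. An inequality $\phi(z,y)\le\phi(z,x)$ is affine in $z$, so $C_n$ is closed and convex. The inequalities of Section 2 give $\Gamma\subset C_n$.

The integer $m$ increases only when $C_n\cap R_m=\emptyset$, so it never exceeds $m^*$. Each backtrack removes a letter $1$ or increases $m$, and each iteration introduces only one letter $1$. Thus there are fewer than $n+m^*$ backtracks in the first $n$ iterations. This proves that each iteration terminates and gives the bound on the number of tests.

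Next, we show that the state stabilizes. From some moment on, $m$ is constant. Suppose that, from some moment on, $m$ and the first $i\ge0$ letters remain unchanged. After the next letter is appended, the word has length at least $i+1$. Later backtracks act only at positions greater than $i$. Hence letter $i+1$ is never deleted again, and it changes at most once. By induction, every position $i$ has a final letter $\sigma_i^*$.

Let $m$ now denote its final value, and put

$$L=R_m\cap\bigcap_nC_n\cap\bigcap_{i:\,\sigma_i^*=1}D_i .$$

Each set in this intersection contains all but finitely many iterates. Therefore $\{x_n\}$ is bounded and all its weak cluster points belong to $L$. In particular, $L\neq\emptyset$.

We claim that

$$w\in D_i\iff\sigma_i^*=1\qquad\forall w\in L,\ i\ge1 . \tag{3.3}$$

Only the case $\sigma^*_i=0$ needs proof. The final letter at position $i$ was then created by a backtrack during some iteration $n$. At that moment $m$ and the first $i-1$ letters already had their final values, since a later change in any of them would delete letter $i$. The test which caused this backtrack showed that

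$$C_n\cap R_m\cap\bigcap_{j<i,\ \sigma_j^*=1}D_j\cap D_i=\emptyset .$$

Thus $L\cap D_i=\emptyset$, which proves (3.3).

Apply (3.3) to the rational sublevel sets of $\phi(\cdot,x_0)$. It shows that this strictly convex function is constant on the convex set $L$. Hence $L$ consists of one point $\widehat x$, and $x_n\rightharpoonup\widehat x$.

By (3.3), each $D_i$ containing $\widehat x$ contains $x_n$ for large $n$. In particular, $\limsup\phi(x_n,x_0)\le\phi(\widehat x,x_0)$. Together with weak convergence this gives $\limsup\|x_n\|\le\|\widehat x\|$, so $x_n\to\widehat x$. The other implication in (3.2) follows because $D_i$ is closed.

We now show that $\widehat x\in\Gamma$. We have $\phi(x_{n+1},x_n)\to0$ and $x_{n+1}\in C_n$. Lemma 2.2 therefore yields

$$Tx_n\to\widehat x,\qquad u_n\to\widehat x,\qquad v_n\to\widehat x .$$

Closedness of $T$ gives $T\widehat x=\widehat x$. The elements $(Jx_n-Jv_n)/r_n\in Av_n$ tend to zero, so maximal monotonicity gives $0\in A\widehat x$. By (A2),

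$$f(y,u_n)\le\frac1{r_n}\langle y-u_n,Ju_n-Jx_n\rangle\longrightarrow0\qquad\forall y\in C,$$

and (A4) gives $f(y,\widehat x)\le0$ for all $y\in C$. For $y_t=ty+(1-t)\widehat x$ with $0<t\le1$, it follows that

$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,\widehat x)\le tf(y_t,y).$$

Now (A3) gives $f(\widehat x,y)\ge0$. Thus $\widehat x\in\Gamma\cap R_m$, which also forces $m=m^*$.

Finally, let $R_m=\{\phi(\cdot,x_0)\le m\varepsilon\}$. These sets cover $E$. We have $\phi(\widehat x,x_0)\le m^*\varepsilon$ and $\phi(\Pi_\Gamma x_0,x_0)\ge(m^*-1)\varepsilon$, so Lemma 2.1 gives the last assertion. □

Unless another choice is stated, we use the sets $R_m$ from the last sentence of the theorem.

**Corollary 3.2.** *For $j\ge1$, let $G_j:E\to(-\infty,\infty]$ be convex and lower semicontinuous, let $N_j$ be a lower semicontinuous seminorm, and let $Y_j\subset E$ be countable. There is a list $\{D_i\}$, depending only on these data and $x_0$, such that the following hold for all $j$ whenever Theorem 3.1 applies:*

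1. *$G_j(x_n)\to G_j(\widehat x)$;*
2. *$N_j(x_n-\widehat x)\to0$, provided that $\inf_{y\in Y_j}N_j(\widehat x-y)=0$.*

*Proof.* Include the sets $\{G_j\le q\}$ and $\{N_j(\cdot-y)\le q\}$ for rational $q$ and $y\in Y_j$. Then (3.2) gives $\limsup G_j(x_n)\le G_j(\widehat x)$, and lower semicontinuity completes the proof of the first assertion.

For the second, take a rational $q>0$ and $y\in Y_j$ with $N_j(\widehat x-y)\le q$. For large $n$ we have $N_j(x_n-y)\le q$, and so $N_j(x_n-\widehat x)\le2q$. □

**Corollary 3.3.** *Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $E=L^p(\Omega)$, $1<p<\infty$. One list $\{D_i\}$ gives all the following conclusions, for every problem, all open sets $\omega'\Subset\omega\subset\Omega$, all integers $k\ge0$, and all rational $q\in(1,\infty)$.*

1. *If $\widehat x\in W^{k,q}(\omega)$, then $x_n\to\widehat x$ in $W^{k,q}(\omega')$. If $\widehat x\in C^k(\omega)$, then $x_n\to\widehat x$ in $W^{k,\infty}(\omega')$.*
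2. *If $\widehat x\in W^{k,q}(\Omega)$, then $x_n\to\widehat x$ in $W^{k,q}(\Omega)$. If its derivatives of orders $0,\dots,k$ are uniformly continuous on $\Omega$, then $x_n\to\widehat x$ in $W^{k,\infty}(\Omega)$.*
3. *If $\widehat x$ vanishes on $\omega$, then $x_n$ vanishes on $\omega'$ for all large $n$.*
4. *The total variation, essential supremum, and essential infimum of $x_n$ tend to those of $\widehat x$.*

*Proof.* Let $U$ range over $\Omega$ and the finite unions of open rational boxes compactly contained in $\Omega$. For $q$ as above or $q=\infty$, with conjugate exponent $q'$, put

$$N(x)=\max_{|\alpha|\le k}\ \sup\Bigl\{\int_Ux\,\partial^\alpha\psi:\ \psi\in C_c^\infty(U),\ \|\psi\|_{q'}\le1\Bigr\}.$$

This is a lower semicontinuous seminorm. It equals $\max_{|\alpha|\le k}\|\partial^\alpha x\|_{L^q(U)}$ when $x|_U\in W^{k,q}(U)$, and it is infinite otherwise.

For $q<\infty$, the set $\{N<\infty\}$ is separable under $N$. For $q=\infty$, the same holds for the set of functions whose derivatives up to order $k$ are uniformly continuous on $U$. Use countable dense subsets of these sets in Corollary 3.2. Since one of our sets $U$ satisfies $\omega'\subset U\Subset\omega$, the first two assertions follow.

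For the third, add the subspaces $\{x:x|_U=0\}$ to the list. For the fourth, use the total variation and $\operatorname{ess\,sup}(\pm x)$ as functionals $G_j$. □

**Remark 3.4.** Property (3.2) identifies constraints after finitely many steps without a nondegeneracy condition of the kind used by Burke and Moré [18]. In $\ell^2$, for example, list the subspaces $\{x:x(k)=0\}$ and $\{x:x(j)=0\ \forall j>k\}$. If $\widehat x$ has finite support, then all late iterates have exactly that support.

## 4. Converse theorems

In this section $E$ is also separable. Let $\mathcal G$ be the class of convex, $1$-Lipschitz functions $g:E\to[0,\infty)$ whose zero set $Z(g)$ is nonempty. Each $g$ defines a problem with $C=E$, $T=I$, $f=0$, $A=\partial g$, and $\Gamma=Z(g)$. The resolvent $J_r$ of $\partial g$ is also the resolvent of the bifunction $g(y)-g(x)$, and it is closed and hemirelatively nonexpansive. Our negative results therefore apply to each of the three problems in (1.1) separately.

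A *method* first draws a random seed. At step $n\ge1$ it chooses $w_n\in E$ and $r_n>0$, receives $y_n=J_{r_n}w_n$ and $g(y_n)$, and outputs $x_n\in E$. Its choices may depend arbitrarily on the seed and on the information received.

We write $y_n(g)$ and $x_n(g)$, and require only that these be measurable in the seed for each $g$. The symbol $\Pr$ denotes probability, or outer probability for a nonmeasurable event. Deterministic schemes such as (1.2) and (3.1) are methods, since a scheme with several evaluations per iteration can repeat its output.

Let $g\le h$ belong to $\mathcal G$, and let $y$ and $y'$ be their respective resolvent values for the same $w$ and $r$. Adding the two subgradient inequalities gives

$$\phi(y',y)\le2\langle y'-y,Jy'-Jy\rangle\le2r\bigl(h(y)-g(y)\bigr). \tag{4.1}$$

In particular, $y'=y$ if $h(y)=g(y)$.

Segments may consist of a single point. Let $\mathcal K$ be the countable family of sets $[a,b]+rB_E$, where $a,b$ belong to a fixed countable dense set and $r>0$ is rational. Every segment has arbitrarily small neighborhoods in $\mathcal K$. Write $d_K$ for the distance to $K$. Let $\mathcal G_0$ consist of the functions

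$$\max\{\varepsilon_1d_{K_1},\dots,\varepsilon_ld_{K_l}\},\qquad K_1\supset\dots\supset K_l\text{ in }\mathcal K,\quad\varepsilon_j\in(0,1]\cap\mathbb Q. \tag{4.2}$$

Fix a method. A *position* is a triple $P=(g,\gamma,n)$, with $g\in\mathcal G_0$, $\gamma>0$ rational, and $n\ge0$ an integer, such that

$$\Pr\{g(y_i(g))\le\gamma\text{ for some }1\le i\le n\}\le2^{-n}.$$

There are countably many positions, and $(d_K,1,0)$ is one for every $K\in\mathcal K$. Put

$$W(P)=\operatorname{int}Z(g),\qquad x(P)=x_n(g),\qquad[P]=\{h\in\mathcal G:g\le h\le\max\{g,\gamma\}\},$$

where $x_0(g)=x_0$. By (4.1) and induction on the steps,

$$\Pr\{x_n(h)\ne x(P)\}\le2^{-n}\qquad\forall h\in[P]. \tag{4.3}$$

A position $(g',\gamma',n')$ *extends* $P$ if $g'\in[P]$, $\gamma'\le\gamma$, and $n'>n$. This relation is transitive. A *chain* is a sequence of positions $P_k=(g_k,\gamma_k,n_k)$, each extending its predecessor. Its *limit* is $h=\sup_kg_k$.

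By weak compactness, $Z(h)=\bigcap_kZ(g_k)$ is nonempty. Hence $h\in\mathcal G$, and $h\in[P_k]$ for all $k$. By (4.3), $x(P_k)=x_{n_k}(h)$ with probability tending to one.

The first lemma produces a problem with a nearly prescribed solution set, while leaving a neighborhood of that set available at every finite stage.

**Lemma 4.1.** *Let $P$ be a position and $S\subset W(P)$ a segment. Let $\rho\in E$ be such that the translates $S+\theta\rho$, $\theta\in\mathbb R$, are pairwise disjoint, and let $\delta>0$. There are $\theta\in(-\delta,\delta)$, numbers $\delta_k\to0$, and a chain $P_k=(g_k,\gamma_k,n_k)$ of extensions of $P$ such that*

$$S+\theta\rho\subset W(P_k),\qquad Z(g_k)\subset S+\theta\rho+\delta_kB_E\qquad\forall k .$$

*In particular, the limit of the chain has zero set $S+\theta\rho$.*

*Proof.* We first construct one extension. Let $P=(g,\gamma,n)$ and $\eta>0$, and let $I$ be a nonempty open interval with $S+I\rho\subset W(P)$. Starting from $g^0=g$ and $I^0=I$, we construct $g^j\in\mathcal G_0\cap[P]$ and nonempty open intervals $I^j\subset I$, for $0\le j\le n+1$, such that $S+I^j\rho\subset\operatorname{int}Z(g^j)$ and

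$$p_j:=\Pr\{y_i(g^j)\in Z(g^j)\text{ for some }1\le i\le j\}<2^{-n-1}.$$

Given $g^j$ and $I^j$, put $y=y_{j+1}(g^j)$. The translates of $S$ are disjoint, so some $\theta\in I^j$ satisfies $\Pr\{y\in S+\theta\rho\}=0$. Choose a neighborhood $K\in\mathcal K$ of $S+\theta\rho$ so small that

$$K\subset Z(g^j)\cap(S+\theta\rho+\eta B_E),\qquad p_j+\Pr\{y\in K\}<2^{-n-1}.$$

Put $h_l=\max\{g^j,d_K/l\}$, so that $Z(h_l)=K$. With $K_1$ from the representation (4.2) of $g$, we have $d_K\le d_{K_1}+\operatorname{diam}K_1$. Hence $d_K/l\le(g+\gamma)/2$ for large $l$, and then $h_l\in[P]$.

Consider a seed for which the first $j$ answers on $g^j$ lie outside $Z(g^j)$ and $y\notin K$. By (4.1), the first $j$ answers on $h_l$ are the same for large $l$. By (4.1) and Lemma 2.2, the next answer tends to $y$, so it eventually lies outside $K$. Fatou's lemma now shows that $g^{j+1}=h_l$ satisfies the required probability bound for large $l$. Take for $I^{j+1}$ a sufficiently small interval about $\theta$.

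For a sufficiently small rational $\gamma'\in(0,\gamma]$, the triple $P'=(g^{n+1},\gamma',n+1)$ is a position extending $P$. With the last chosen $\theta\in I$, it satisfies

$$S+\theta\rho\subset W(P'),\qquad Z(g^{n+1})\subset S+\theta\rho+\eta B_E .$$

Now repeat this construction, starting from a small interval $I_0\subset(-\delta,\delta)$ about zero and using $\eta=1/k$ at stage $k$. After obtaining $P_k$ and $\theta_k\in I_{k-1}$, choose an open interval $I_k\ni\theta_k$ of length less than $1/k$, with closure in $I_{k-1}$, such that $S+I_k\rho\subset W(P_k)$. The common point $\theta$ of these intervals has the required properties, with $\delta_k=(1+\|\rho\|)/k$. □

Let $X\neq\{0\}$ be a Banach space continuously embedded in $E$, and let $N$ be a seminorm on $E$ extending the norm of $X$. A method is *$N$-convergent on $X$* if $N(x_n(g)-z)\to0$ in probability whenever $Z(g)=\{z\}$ and $z\in X$. Ordinary convergence in $X$ corresponds to $N=\infty$ outside $X$.

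Let $P$ be a position, and let $U$ be a nonempty open subset of $X$ contained in $W(P)$. We call $(P,U)$ *$\varepsilon$-locked* if

$$\Pr\{N(x(P')-z)>\varepsilon\}\le\tfrac14\quad\text{for every extension }P'\text{ of }P\text{ and every }z\in U\cap W(P'). \tag{4.4}$$

This property persists when $U$ is made smaller.

**Lemma 4.2.** *Suppose that the method is $N$-convergent on $X$. For every pair $(P,U)$ as above and every $\varepsilon>0$, there is an $\varepsilon$-locked pair $(P',U')$ such that $U'\subset U$ and $P'$ equals or extends $P$.*

*Proof.* Suppose otherwise, and start with $(P_0,U_0)=(P,U)$. Since $(P_{k-1},U_{k-1})$ is not locked, there are an extension $P_k'$ of $P_{k-1}$ and a point $z_k\in U_{k-1}\cap W(P'_k)$ with

$$\Pr\{N(x(P_k')-z_k)>\varepsilon\}>\tfrac14 .$$

Apply Lemma 4.1 to $P'_k$ and $\{z_k\}$, with $\rho\in X\setminus\{0\}$ and small $\delta$. We obtain an extension $P_k$ of $P_k'$ whose zero set has diameter less than $1/k$, and for which

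$$U_{k-1}\cap W(P_k)\cap\{z\in X:\|z-z_k\|_X<\varepsilon/2\}\ne\emptyset .$$

Choose an open ball $U_k$ of $X$, of radius less than $1/k$, whose closure in $X$ lies in this set.

By completeness, the sets $U_k$ have a common point $z\in X$. The limit $h$ of the chain $P_1',P_1,P_2',P_2,\dots$ has $Z(h)=\{z\}$. If $n_k$ is the last entry of $P_k'$, then (4.3) gives

$$\Pr\{N(x_{n_k}(h)-z)>\varepsilon/2\}\ge\tfrac14-2^{-n_k}.$$

This contradicts $N$-convergence. □

We can now characterize the norms in which convergence is attainable.

**Theorem 4.3.** *Let $X\ne\{0\}$ be a Banach space continuously embedded in $E$, with closed unit ball $B_X$. The following are equivalent.*

- *(a) $X$ is separable and $X\cap\overline B_X$ is bounded in $X$.*
- *(b) For a suitable list $\{D_i\}$, there are points $x_n'$, depending only on $n$ and the iterate $x_n$ of (3.1), such that for every problem $x_n'\to\widehat x$ in $E$, and $x'_n\to\widehat x$ in $X$ if $\widehat x\in X$.*
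- *(c) Some method is $N$-convergent on $X$, for some seminorm $N$ extending the norm of $X$.*

*Proof.* Assume (a), and let $M$ be the Minkowski functional of $\overline B_X$. It is a lower semicontinuous seminorm, and $M\le\|\cdot\|_X\le cM$ on $X$ for some $c$. Apply Corollary 3.2 to $M$ and a countable dense subset of $X$. Then $M(x_n-\widehat x)\to0$ whenever $\widehat x\in X$.

For $n\ge1$ put $\lambda_n=1/n+\inf_{y\in X}M(x_n-y)$. If $\lambda_n=\infty$, let $x_n'=x_n$. Otherwise choose $y\in X$ with $x_n-y\in\lambda_n\overline B_X$, and then $x'_n\in y+\lambda_nB_X$ with $\|x_n'-x_n\|<1/n$. In all cases $x_n'\to\widehat x$ in $E$. If $\widehat x\in X$, then $\lambda_n\to0$, and for large $n$

$$\|x_n'-\widehat x\|_X\le c\bigl(2\lambda_n+M(x_n-\widehat x)\bigr)\longrightarrow0 .$$

This proves (b), which implies (c).

Assume (c), and fix $\rho\in X$ with $\|\rho\|_X=1$. For a position $P$ and $\varepsilon>0$, the set

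$$X(P,\varepsilon)=\bigl\{z\in X:\Pr\{N(x(P)-z)>\varepsilon\}\le\tfrac14\bigr\}$$

has diameter at most $2\varepsilon$ in $X$. Given $z\in X$, Lemma 4.1 supplies a chain $P_k$ whose limit has the unique zero $z+\theta\rho$, with $|\theta|$ as small as we please. By (c) and (4.3), this zero belongs to $X(P_k,\varepsilon)$ for large $k$. Thus, for each $\varepsilon$, the countably many sets $X(P,\varepsilon)$ have dense union in $X$. Hence $X$ is separable.

Next, take a $1$-locked pair $(P,U)$. Choose $a\in U$ and $r>0$ with $a+2rB_X\subset U$ and $a+r\overline B_X\subset W(P)$. Let $b\in X\cap\overline B_X$. Apply Lemma 4.1 to $\{a+rb\}$ with $\delta=r$, and put $z=a+rb+\theta\rho$. As before, $z\in X(P_k,1)$ for some $k$.

The set $W(P_k)$ is an open neighborhood of $z$ in $E$. It therefore contains a point $z'$ of $a+\theta\rho+rB_X\subset U$. By (4.4), $z'\in X(P_k,1)$, so $\|z-z'\|_X\le2$. Consequently $r\|b\|_X\le2+r$, which proves (a). □

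The next theorem shows that the countability in Corollary 3.2 is necessary.

**Theorem 4.4.** *Let $Y\ne\{0\}$ be a linear subspace of $E$ of countable algebraic dimension. Let $\mathcal N$ be a family of lower semicontinuous norms, each finite on $Y$ and bounded below by a positive multiple of $\|\cdot\|$. Let $X_N$ be the closure of $Y$ under $N$. The following are equivalent.*

- *(a) The restrictions to $Y$ of the members of $\mathcal N$ form at most countably many classes of equivalent norms.*
- *(b) For one list $\{D_i\}$ and every problem, (3.1) satisfies $N(x_n-\widehat x)\to0$ for all $N\in\mathcal N$ with $\widehat x\in X_N$.*
- *(c) Some method satisfies $d_{Z(g)}(x_n(g))\to0$ in probability for all $g\in\mathcal G$, and is $N$-convergent on $X_N$ for all $N\in\mathcal N$.*

*Proof.* Each $X_N$ is a Banach space by Section 2. The rational span $Y_0$ of a basis of $Y$ is countable and dense in every $X_N$.

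Assume (a), and choose representatives $N_j$ of the classes. Let $M_j$ be the Minkowski functional of the closure in $E$ of $\{y\in Y:N_j(y)\le1\}$. Apply Corollary 3.2 to the pairs $(M_j,Y_0)$.

Given $N\in\mathcal N$, choose $j$ and $c$ with $c^{-1}N_j\le N\le cN_j$ on $Y$. Lower semicontinuity of $N$ gives $N\le cM_j$ on $E$. Also $M_j\le cN$ on $Y$, and lower semicontinuity of $M_j$ extends this inequality to $X_N$. So if $\widehat x\in X_N$, then $\inf_{y\in Y_0}M_j(\widehat x-y)=0$, and

$$N(x_n-\widehat x)\le cM_j(x_n-\widehat x)\longrightarrow0 .$$

This proves (b), which implies (c).

Suppose that (c) holds and (a) fails. Then $Y$ is infinite-dimensional. Retain uncountably many norms which are pairwise inequivalent on $Y$, none of them equivalent there to $\|\cdot\|$. Write $B_N(a,r)$ for an open ball of $X_N$. For each retained $N$, make three choices.

1. By Lemma 4.2, choose a $1$-locked pair $(P,B_N(a,r))$, with $a\in Y_0$ and rational $r\in(0,1]$.
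2. Apply Lemma 4.2 to $(P,B_N(a,r/2))$. Choose an $(r/16)$-locked pair $(P',B_N(b,r'))$, with $P'$ equal to or extending $P$, with $b\in Y_0\cap B_N(a,r/2)$, and with rational $r'\in(0,r/16]$.
3. Choose $u\in Y_0$ with $r/4<N(u)<r/2$ and $b+u\in W(P')$. This is possible because $N$ is not dominated on $Y$ by any multiple of $\|\cdot\|$.

There are only countably many tuples $(P,a,r,P',b,r',u)$. Hence two inequivalent norms $N,N'$ have the same tuple. After interchanging them if necessary, we can find $v\in Y$ with $N(v)<r'$ and $N'(v)>10$.

The segment $S=[b+u,b+v]$ lies in the convex set $W(P')$. Apply Lemma 4.1 to $P'$ and $S$, with $\rho\in Y\setminus\mathbb R(v-u)$ and with $\delta$ so small that

$$z_1=b+u+\theta\rho\in B_{N'}(a,r),\qquad z_2=b+v+\theta\rho\in B_N(b,r').$$

Along the resulting chain, the distance from $x(P_k)$ to $[z_1,z_2]$ tends to zero in probability. By (4.4), each of the inequalities

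$$N'(x(P_k)-z_1)\le1,\qquad N(x(P_k)-z_2)\le r/16$$

fails with probability at most $1/4$. Hence there are points satisfying both inequalities arbitrarily close to $[z_1,z_2]$.

By compactness and lower semicontinuity, both inequalities hold at some point $(1-\lambda)z_1+\lambda z_2$ with $0\le\lambda\le1$. That is,

$$\lambda N'(v-u)\le1,\qquad(1-\lambda)N(v-u)\le r/16 .$$

Since $N'(v-u)>9$ and $N(v-u)>3r/16$, we obtain $\lambda<1/9$ and $1-\lambda<1/3$, a contradiction. □

When there are several solutions, only some may be regular. We next determine when a regular one can be found.

**Theorem 4.5.** *Let $X$ be a Fréchet space continuously embedded in $E$. The following are equivalent.*

- *(a) Some neighborhood $V$ of zero in $X$ satisfies $\overline V\subset X$.*
- *(b) For suitable sets $R_m$, (3.1) converges strongly to a point of $\Gamma\cap X$ for every problem with $\Gamma\cap X\ne\emptyset$.*
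- *(c) For some method, whenever $Z(g)\cap X\neq\emptyset$, the outputs $x_n(g)$ converge in $E$, in probability, to a random point of $Z(g)\cap X$.*

*Proof.* In (a) we may take $V$ convex. The sets $R_m=m(\overline V\cap B_E)$ then have union $X$, and Theorem 3.1 gives (b). Clearly (b) implies (c).

Suppose that (c) holds and (a) fails. Then $X\ne\{0\}$, and we choose $\rho\in X$ and $\ell\in E^*$ with $\ell(\rho)=2$. Take a position $P_0$ with $\pm\rho\in W(P_0)$, and put $U_0^\pm=X\cap W(P_0)\cap\{\pm\ell>1\}$. Fix a complete compatible metric on $X$.

We construct a chain $P_j$ and nonempty open subsets $U_j^\pm$ of $X$. For $j\ge1$, these sets will have diameter less than $1/j$, their closures in $X$ will lie in $U_{j-1}^\pm\cap W(P_j)$, and

$$\Pr\{(-1)^j\ell(x(P_j))>1\}>\tfrac34 . \tag{4.5}$$

We describe the step for even $j$. For odd $j$, interchange the signs.

Choose $a^\pm\in U^\pm_{j-1}$ and a neighborhood $V$ of zero in $X$ with

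$$a^-+V+V\subset U_{j-1}^-,\qquad a^-+\overline V\subset W(P_{j-1}).$$

Since (a) fails, there is $b\in(a^-+\overline V)\setminus X$. The direction $b-a^+$ lies outside $X$, so it is not parallel to $\rho$. Apply Lemma 4.1 to $P_{j-1}$ and $[a^+,b]$, with $\delta$ so small that $\theta\rho\in V$ and $a^++\theta\rho\in U^+_{j-1}$.

The only point of $X$ on $[a^+,b]+\theta\rho$ is $a^++\theta\rho$. By (c), the outputs along the resulting chain converge to this point in probability. Hence a sufficiently late member $P_j$ of that chain satisfies (4.5).

The open set $W(P_j)$ contains both $a^++\theta\rho\in U^+_{j-1}$ and $b+\theta\rho\in\overline{U^-_{j-1}}$. It therefore meets both sets $U^\pm_{j-1}$, and we can choose $U_j^\pm$ as required.

Let $h$ be the limit of the chain $\{P_j\}$. By completeness, $\bigcap_jU_j^+$ contains a point, which belongs to $Z(h)\cap X$. But (4.3) and (4.5) show that $\ell(x_n(h))$ does not converge in probability. This contradicts (c). □

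**Corollary 4.6.** *Let $X\ne\{0\}$ be a Banach space continuously embedded in $E$. Some method converges in the norm of $X$, in probability, to a solution whenever $X$ contains one if and only if $X$ is separable and $\overline B_X\subset X$. In that case (3.1), with suitable lists, does so for every problem with $\Gamma\cap X\neq\emptyset$.*

*Proof.* Necessity follows from Theorems 4.3 and 4.5. Conversely, if $\overline B_X\subset X$, the Minkowski functional of $\overline B_X$ is a complete norm on $X$ dominated by $\|\cdot\|_X$. The two norms are equivalent by the open mapping theorem. Apply Corollary 3.2 to this functional and a countable dense subset of $X$, with $R_m=m\overline B_X$. □

Finally, the customary limit $\Pi_\Gamma x_0$ has to be given up.

**Theorem 4.7.** *Let $X$ be a Banach space continuously embedded, but not closed, in $E$. Let $N$ be a lower semicontinuous seminorm extending its norm. If a method satisfies $x_n(g)\to\Pi_{Z(g)}x_0$ in probability for every $g\in\mathcal G$, then it is not $N$-convergent on $X$.*

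*Proof.* Otherwise there is a $1$-locked pair $(P,U)$. By strict monotonicity of $J$, the functional $Ja-Jx_0$ vanishes on $X$ for at most one $a\in X$. We can therefore choose $a\in U$ and $u\in X$ with $\langle u,Ja-Jx_0\rangle<0$. Choose $\eta>0$ such that $a+\eta B_E\subset W(P)$ and

$$\langle v,Jx-Jx_0\rangle<0\quad\text{whenever }\|v-u\|<\eta\text{ and }\|x-a\|<\eta . \tag{4.6}$$

Fix $t>0$ with $t(\|u\|+\eta)<\eta/2$. Since $X$ is not closed in $E$, there is $v\in X$ with $\|v-u\|<\eta$ and $N(tv)>1$.

Apply Lemma 4.1 to $P$ and $[a,a+tv]$, with $\rho\in X\setminus\mathbb Rv$. Take $\delta$ so small that $z=a+\theta\rho\in U$ and $\|\theta\rho\|<\eta/2$. By (4.6), $\phi(\cdot,x_0)$ decreases along $[z,z+tv]$. Hence $x(P_k)\to z+tv$ in probability. Now (4.4) and lower semicontinuity give $N(tv)\le1$, a contradiction. □

**Remark 4.8.** For $E=L^2(0,1)$, Theorems 4.3 and 4.5 give the following classification.

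| Space $X$ | Convergence in $X$ to a unique solution lying in $X$ | Finding a solution in $X$ whenever there is one |
|---|---|---|
| $W^{k,q}$ with $k\ge1$, $1<q<\infty$; $L^q$ with $2<q<\infty$ | possible | possible |
| $C^k[0,1]$ with $0\le k<\infty$; $W^{1,1}$ | possible | impossible |
| $L^\infty$; $BV$; $C^{0,\alpha}$ with $0<\alpha\le1$ | impossible | possible |

Theorem 4.5 also shows that no method always finds a solution in $C^\infty[0,1]$ when there is one.

In $L^2$ of the circle, apply Theorem 4.4 with $Y$ the trigonometric polynomials. It shows that one convergent method can adapt to the norms $H^s$, $s\in\Sigma\subset(0,\infty)$, exactly when $\Sigma$ is at most countable. With the rational exponents in the list, $\widehat x\in H^s$ implies convergence of (3.1) in $H^t$ for every $t<s$. No convergent method attains the endpoint $t=s$ for all real $s>0$.
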